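# How Many Digits Does Koopman Subspace Pruning Lose? A Conservation Law and a Sharp Threshold for Randomly Rotated Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal-vector pruning retains exact Koopman eigenfunctions, but it has been observed to lose them after very small perturbations. We relate this drift to the spurious eigenvalues of the unpruned EDMD model. For any run that ends at an invariant subspace and meets no ties, the first-order drift satisfies a determinant identity. Its value depends on the spurious eigenvalues and not on the pruning schedule. We then analyze dictionaries made of one real eigenfunction and $s$ further directions whose Koopman images are randomly rotated. We assume that the operator is well conditioned and that the principal angles of these directions stay away from $0$ and $\pi/2$. Pruning $b=o(s/\log s)$ vectors per step amplifies errors by $\exp((J+o(1))s/b)$, where $J$ is an explicit logarithmic potential. The exponent is sharp beyond first order. Under a Gaussian perturbation of size $e^{-\alpha s/b}$ and for small tolerances, with probability tending to one the algorithm recovers the eigenfunction if $\alpha>J$ and returns the zero subspace if $\alpha<J$. On the same dictionaries, pruning all offending vectors at once amplifies errors by a bounded factor.

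## I. Introduction

Koopman methods describe a nonlinear system by a linear map on a finite-dimensional space of observables. The description is accurate when this space is nearly invariant. Principal-vector pruning improves a given space by repeatedly discarding the directions that make the largest angles with its image, and on exact data it never discards an eigenfunction with nonzero eigenvalue. Shah and Cortés [1] observed that the sequential version nevertheless loses eigenfunctions when the dictionary is large, an effect they call numerical drift. They also observed that pruning in batches reduces the effect. This paper asks what determines the size of the drift. The answer involves quantities that the algorithm never computes, namely the spurious eigenvalues of the unpruned model.

### Literature Review

Extended Dynamic Mode Decomposition (EDMD) [3] compresses the Koopman operator to the span of a dictionary. Its worst-case relative error is the invariance proximity of Haseli and Cortés [4], who also developed algebraic searches for invariant subspaces [5], [6]. Single and multiple principal vector pruning (SPV and MPV) are formulated in [1], [2], and a one-step version appears in [7].

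The closest result to ours is the retention bound for external eigenfunctions in [1, Section V]. It is a product of one factor per pruning step, and each factor exceeds $6$. Since MPV takes fewer steps than SPV, its bound is typically smaller. An upper bound, however, does not decide whether the drift is exponential, which eigenfunctions it affects, or whether the two algorithms really differ.

Pruning resembles the staircase algorithms of linear systems theory, which are also used to design deadbeat feedback [8]. Their failures have been studied through examples and first-order geometry [9], [10], and forward instability is familiar from the QR iteration [11]. Our determinant identity is an application of the classical return-difference formula [12]. Our use of a random ensemble follows the tradition of average-case stability analysis [13], and we reveal the random matrix adaptively, as in [14]. The limiting law that appears in our exponent is due to Haagerup and Larsen [15] and is the subject of the single ring theorem [16], [17]. We know of no earlier sharp drift exponent or precision threshold for principal-vector pruning.

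### Statement of Contributions

Let $\lambda\ne0$ be the real eigenvalue of the eigenfunction to be retained, and let $\mu_1,\dots,\mu_s$ be the spurious EDMD eigenvalues.

**(1) Conservation law.** For any dynamics and any tie-free run ending at an invariant subspace, we compute the first-order drift operator $D$. We prove that $\det(I-DE)=\prod_j(1-\mu_j/\lambda)$, where $E$ is the part of the Koopman operator that leaves the dictionary. This gives lower bounds on the drift that hold for every pruning schedule.

**(2) Drift exponent.** In the randomly rotated ensemble of Section V, and for batch size $b=o(s/\log s)$, the $b$ leading singular values of $D$ equal $\exp((J+o(1))s/b)$. When the single ring theorem applies,
$$
Js=\sum_{|\mu_j|>|\lambda|}\log|\mu_j/\lambda|+o(s).
$$
In this ensemble the drift is therefore caused by the spurious eigenvalues that are larger in modulus than the true one.

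**(3) Precision threshold.** In the same ensemble, with a Gaussian perturbation and a small tolerance, $J$ separates recovery of the eigenfunction from complete failure of the algorithm. MPV tolerates perturbations of a size independent of $s$. Thus SPV and MPV differ exponentially whenever $J>0$.

**(4) Time reversal.** If, in addition, the operator is a multiple of an isometry on the spurious directions, the first-order exponent vanishes for at least one of the two directions of time.

Throughout, the data are perturbed and the algorithm is executed exactly. We do not model individual floating-point operations.

### Notation

All spaces are real. We write $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, and $\mathcal S\ominus\mathcal U$ for the orthogonal complement of $\mathcal U$ in $\mathcal S$. Singular values are listed as $\sigma_1\ge\sigma_2\ge\cdots$. The symbols $\top$ and $\dagger$ denote the adjoint and the pseudoinverse, and $\log^+x=\max\{\log x,0\}$.

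## II. Preliminaries

### A. The Koopman Operator and EDMD

The Koopman operator of $x^+=T(x)$ is $\mathcal Kf=f\circ T$. It acts on a Hilbert space $\mathcal F$ of observables. Let $\mathcal S\subset\mathcal F$ be the finite-dimensional span of a dictionary. As in [1], we assume that $\mathcal K$ is injective on $\mathcal S$. The EDMD model is $P_{\mathcal S}\mathcal K|_{\mathcal S}$.

### B. Principal Angles and Pruning

For a subspace $\mathcal S_k\subseteq\mathcal S$, define
$$
Q_k=P_{\mathcal S_k}(I-P_{\mathcal K\mathcal S_k})|_{\mathcal S_k}.
$$
The eigenvalues of $Q_k$ are the squared sines of the principal angles between $\mathcal S_k$ and $\mathcal K\mathcal S_k$. Its eigenvectors are the principal vectors in $\mathcal S_k$. The invariance proximity is $\delta(\mathcal S_k)=\|Q_k\|^{1/2}$.

A *run* is a chain $\mathcal S=\mathcal S_0\supset\dots\supset\mathcal S_N$ with $\mathcal S_{k+1}=\mathcal S_k\ominus\mathcal U_k$. Here $\mathcal U_k$ is spanned by principal vectors for the $b_k$ largest angles, all of which are nonzero. Ties are broken by a fixed measurable rule that depends only on $(\mathcal S_k,\mathcal K\mathcal S_k)$. A run is *tie-free* if at each step every pruned angle is strictly larger than every retained angle.

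Given a tolerance $\epsilon$, a pruning algorithm returns the first $\mathcal S_k$ with $\delta(\mathcal S_k)\le\epsilon$, and it returns $\{0\}$ if there is none. SPV uses $b_k=1$. MPV removes all angles whose sine exceeds $\epsilon$. We call the choice $b_k=b$ *pruning with batch size $b$*.

Since $Q_k$ leaves $\mathcal U_k$ invariant,
$$
(I-P_{\mathcal K\mathcal S_k})\,\mathcal U_k\ \perp\ \mathcal K\mathcal S_k+\mathcal S_{k+1}. \tag{1}
$$

## III. Problem Statement

Every invariant subspace of $\mathcal S$ lies in $\ker Q_k$ and survives each step. For small enough tolerance, a run therefore ends at the largest invariant subspace. We consider runs that end at a subspace $\mathcal S_N=\mathcal V\neq\{0\}$ with $\mathcal K\mathcal V=\mathcal V$. Put $\mathcal B=\mathcal S\ominus\mathcal V$ and $s=\dim\mathcal B$, and define
$$
A=P_{\mathcal B}\mathcal K|_{\mathcal B},\qquad E=(I-P_{\mathcal S})\mathcal K|_{\mathcal B}.
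$$
The EDMD spectrum consists of the eigenvalues of $\mathcal K|_{\mathcal V}$ together with the eigenvalues $\mu_1,\dots,\mu_s$ of $A$. We call the latter *spurious*. Fix a unit eigenfunction $\phi\in\mathcal V$ with real eigenvalue $\lambda\ne0$.

**Problem III.1 (Size of the Drift).** Determine the factor by which a run amplifies a small error in the relation $\mathcal K\phi=\lambda\phi$, and the size of the error at which $\phi$ is lost.

## IV. A Conservation Law for the Drift

The results of this section involve no randomness and no further assumption on the dynamics.

### A. The Drift Operator

Define $\Theta:\mathcal B\to\mathcal F$ by $\Theta u=(I-P_{\mathcal K\mathcal S_k})u$ for $u\in\mathcal U_k$.

**Lemma IV.1 (Drift Operator).** For every $r\in\mathcal F$ there is a unique $e\in\mathcal B$ such that $r-(\mathcal K-\lambda)e\perp\Theta\mathcal B$. The map $D:r\mapsto e$ is given by
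$$
D=(\hat A-\lambda)^{-1}\Pi .
$$
Here $\Pi$ is a projection onto $\mathcal B$ that vanishes on $\mathcal V$, and $\hat A=\Pi\mathcal K|_{\mathcal B}$ is nilpotent.

*Proof.* Use the decomposition $\mathcal B=\mathcal U_0\oplus\dots\oplus\mathcal U_{N-1}$. By (1), $\Theta^\top|_{\mathcal B}$ is block lower triangular, and its diagonal blocks $Q_k|_{\mathcal U_k}$ are positive definite. Also by (1), $\Theta^\top\mathcal K|_{\mathcal B}$ is strictly block lower triangular and $\Theta^\top\mathcal V=0$. Hence $\Pi=(\Theta^\top|_{\mathcal B})^{-1}\Theta^\top$ has the stated properties. The orthogonality condition reads $(\hat A-\lambda)e=\Pi r$. ∎

To interpret $D$, let $\Delta_0,\Delta_1:\mathcal S\to\mathcal F$ be linear. Replace each $f\in\mathcal S$ by $(I+\eta\Delta_0)f$, and replace its image by $(\mathcal K+\eta\Delta_1)f$. This covers errors in both data matrices. The choice $\Delta_1=\mathcal K\Delta_0$ describes a dictionary that slightly misses the eigenfunction.

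**Proposition IV.2 (First-Order Drift).** Suppose that the run is tie-free, and prune the perturbed pair with the same batch sizes. The distance from $(I+\eta\Delta_0)\phi$ to the final subspace is
$$
|\eta|\,\|Dr\|+O(\eta^2),\qquad r=(\Delta_1-\lambda\Delta_0)\phi .
$$

*Proof.* Since there are no ties, all subspaces of the run depend smoothly on $\eta$. Write the projection of $(I+\eta\Delta_0)\phi$ onto the final subspace as $(I+\eta\Delta_0)f_\eta$, with $f_\eta=\phi-\eta e+O(\eta^2)$. The first-order term of the projection condition gives $e\perp\mathcal V$. By (1) for the perturbed run, the vector
$$
(\mathcal K+\eta\Delta_1)f_\eta-\lambda(I+\eta\Delta_0)f_\eta=\eta\big(r-(\mathcal K-\lambda)e\big)+O(\eta^2)
$$
is orthogonal to the perturbed version of $\Theta\mathcal B$. Dividing by $\eta$ and letting $\eta\to0$ gives $e=Dr$. ∎

### B. The Determinant Identity

The operator $D$ depends on the pruning schedule. The next result identifies a function of $D$ that does not. Let $L\ge\|\mathcal K|_{\mathcal S}\|$, let $\vartheta_1\ge\vartheta_2\ge\cdots$ be the principal angles between $\mathcal S$ and $\mathcal K\mathcal S$, and set
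$$
\Lambda=\sum_{j=1}^s\log|1-\mu_j/\lambda|.
$$

**Theorem IV.3 (Conservation of Drift).** For every run that ends at $\mathcal V$,
$$
\det(I-DE)=\prod_{j=1}^s(1-\mu_j/\lambda). \tag{2}
$$
Consequently,
$$
\sum_{i=1}^s\log\big(1+L\,\sigma_i(D)\sin\vartheta_i\big)\ge\Lambda. \tag{3}
$$

*Proof.* Apply $\Pi$ to $\mathcal K|_{\mathcal B}=P_{\mathcal V}\mathcal K|_{\mathcal B}+A+E$. This gives $\hat A=A+\Pi E$, and therefore
$$
\lambda-A=(\lambda-\hat A)(I-DE).
$$
Since $\hat A$ is nilpotent, $\det(\lambda-\hat A)=\lambda^s$, which proves (2).

The majorization inequalities of Weyl and Horn [18, Section 3.3] give $|\det(I-DE)|\le\prod_i(1+\sigma_i(D)\sigma_i(E))$. Finally, $E=(I-P_{\mathcal S})P_{\mathcal K\mathcal S}\,\mathcal K|_{\mathcal B}$ implies $\sigma_i(E)\le L\sin\vartheta_i$. ∎

In control terms, $\hat A=A+\Pi E$ is the error matrix of a deadbeat observer for the pair $(E,A)$. Pruning implicitly moves every spurious eigenvalue to the origin, and (2) is the cost of doing so.

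**Corollary IV.4 (Bounds for Every Schedule).** Every run that ends at $\mathcal V$ satisfies the following.

(a) If at most $p\ge1$ principal angles are nonzero, then $\|D\|\ge(e^{\Lambda/p}-1)/L$.

(b) If $\sin\vartheta_i\le Me^{-\kappa i}$ for all $i$, with $\kappa>0$, then $\big(\log^+(ML\|D\|)\big)^2\ge2\kappa\Lambda-\pi^2/3$.

*Proof.* Part (a) follows directly from (3). For (b), put $x=ML\|D\|$. The left side of (3) is at most
$$
\int_0^\infty\log(1+xe^{-\kappa t})\,dt=\frac1\kappa\int_0^x\frac{\log(1+y)}{y}\,dy\le\frac1\kappa\Big(\frac{\pi^2}{6}+\frac{(\log^+x)^2}{2}\Big).\qquad∎
$$

Part (a) applies to any dictionary of consecutive delays of $p$ observables. If $\Lambda$ is proportional to $s$ and $p$ is fixed, no pruning schedule avoids exponential drift.

When all $s$ angles are large, (3) permits the determinant to be spread over $s$ singular values of moderate size. The remaining sections show that, in a random ensemble, batch size $b$ concentrates it on $b$ singular values.

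## V. Pruning a Randomly Rotated Dictionary

### A. The Ensemble

Fix $L\ge1$, angles $0<\theta_-\le\theta_+<\pi/2$, and a real $\lambda\ne0$. For each $s$, let $\mathcal F=\mathbb R\phi\oplus\mathcal H$ be an orthogonal sum, where $\|\phi\|=1$ and $d=\dim\mathcal H$ is at most polynomial in $s$. Let $\mathcal B\subset\mathcal H$ have dimension $s$, and let $K_0:\mathcal B\to\mathcal H$ be a deterministic map with the following properties.

- The singular values of $K_0$ lie in $[1/L,L]$.
- The principal angles between $\mathcal B$ and $K_0\mathcal B$ lie in $[\theta_-,\theta_+]$.
- With $A_0=P_{\mathcal B}K_0$, the empirical eigenvalue distribution of $A_0^\top A_0$ converges weakly to a measure $\nu$ as $s\to\infty$.

Let $\Omega$ be a Haar distributed orthogonal map of $\mathcal B$. For a perturbation $r\in\mathcal H$, define
$$
\mathcal S=\mathbb R\phi\oplus\mathcal B,\qquad \mathcal K\phi=\lambda\phi+r,\qquad \mathcal K|_{\mathcal B}=K_0\Omega. \tag{4}
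$$
The rotation changes neither $\mathcal K\mathcal S$ nor the initial principal angles and vectors. Every instance of (4) is realized by a linear system with linear observables and the standard Gaussian sampling measure.

We prune with a batch size $b=b(s)$ that divides $s$, so that a line remains after $N=s/b$ steps. Except in Lemma V.1 and Proposition VI.4, we assume that $N/\log s\to\infty$. SPV is the case $b=1$.

For $t\in[0,1]$, define $a(t)>0$ by
$$
\int\frac{x-a(t)^2}{t\,a(t)^2+(1-t)x}\,d\nu(x)=0. \tag{5}
$$
The measure $\nu$ has compact support in $(0,\infty)$. The integrand is strictly decreasing in $a^2$ and nondecreasing in $t$. Hence $a$ is well defined, continuous and nondecreasing. Put
$$
J(t)=\int_0^t\log^+\frac{a(u)}{|\lambda|}\,du,\qquad J=J(1). \tag{6}
$$

From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $L,\theta_\pm,\lambda$, and they may change from line to line. We write $\gamma=\sin\theta_-$ and $c_0=\tfrac12\cos\theta_+$.

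### B. One Pruning Step

While $\mathcal S_k\not\subset\mathcal B$, the space $\mathcal B_k=\mathcal S_k\cap\mathcal B$ has dimension $n_k=s-kb$. There is then a unique $e_k\in\mathcal B\ominus\mathcal B_k$ with $f_k=\phi-e_k\in\mathcal S_k$. Define
$$
r_k=\mathcal Kf_k-\lambda f_k=r-(\mathcal K-\lambda)e_k,\qquad \rho_k=\|r\|+\|e_k\|,
$$
$$
\mathcal Y_k=\mathcal B_k\ominus\mathcal B_{k+1},\qquad \chi_k=\|P_{\mathcal K\mathcal S_k}P_{\mathcal U_k}\|.
$$
Thus $\chi_k$ is the largest pruned cosine, and $\operatorname{dist}(\phi,\mathcal S_k)=\|e_k\|/\sqrt{1+\|e_k\|^2}$. Since $e_{k+1}-e_k\in\mathcal Y_k$ is orthogonal to $e_k$, the sequence $\rho_k$ is nondecreasing. If some $\mathcal S_k$ lies in $\mathcal B$, we put $\rho=\infty$ from that step on and complete the chain $\mathcal B_k$, with dimensions $n_k$, by a fixed rule.

For $z\in\mathcal H$, let $G_kz$ be the solution $w\in\mathcal Y_k$ of
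$$
P_{\mathcal U_k}(I-P_{\mathcal K\mathcal S_k})(z+\lambda w)=0. \tag{7}
$$
We set $G_k=0$ if this system is singular or if $\mathcal S_{k+1}\subset\mathcal B$.

**Lemma V.1 (One Step).** There is $\tau_0>0$ such that the following hold for every $\Omega$ whenever $k<N$ and $\rho_k\le\tau_0$.

(a) The system (7) has an inverse of norm at most $C$, and
$$
e_{k+1}=e_k+G_kr_k,\qquad r_{k+1}=r_k-(\mathcal K-\lambda)G_kr_k,\qquad \rho_{k+1}\le C\rho_k.
$$

(b) $\|P_{\mathcal U_k}-P_{\mathcal Y_k}\|\le C\rho_k$, and $\|\lambda G_kz+P_{\mathcal U_k}z\|\le C(\chi_k+\rho_k)\|z\|$ for $z\in\mathcal H$.

(c) $\|P_{\mathcal K\mathcal S_k}x\|\ge c_0\|x\|$ for $x\in\mathcal S_{k+1}$.

*Proof.* We have $\mathcal Kf_k=\lambda\phi+O(\rho_k)$ and $\phi\perp\mathcal K\mathcal B_k$. Therefore
$$
\|P_{\mathcal K\mathcal S_k}-P_{\mathbb R\phi}-P_{\mathcal K\mathcal B_k}\|\le C\rho_k. \tag{8}
$$
It follows that $\operatorname{dist}(x,\mathcal K\mathcal S_k)\ge\gamma\|x\|/2$ for $x\in\mathcal B_k$. Since $n_k\ge b$, the min–max principle gives $Q_k\succeq\gamma^2/4$ on $\mathcal U_k$.

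Also $\|Q_kf_k\|\le\|r_k\|/|\lambda|\le C\rho_k$, so $\|P_{\mathcal U_k}f_k\|\le C\rho_k$. The sum $\mathcal S_k=\mathbb Rf_k\oplus\mathcal B_k$ is orthogonal. Hence every unit vector of $\mathcal U_k$ lies within $C\rho_k$ of $\mathcal B_k$. This shows that $\mathcal S_{k+1}\not\subset\mathcal B$, that $\mathcal Y_k=P_{\mathcal B_k}\mathcal U_k$, and that the first bound in (b) holds.

On $\mathcal Y_k$, the operator in (7) is $\lambda Q_kP_{\mathcal U_k}$, which has a bounded inverse. Put $w=e_{k+1}-e_k$. Then $r_k+\lambda w=\mathcal Kf_k-\lambda f_{k+1}$, so (1) shows that $w$ solves (7) with $z=r_k$. This proves (a). Equation (7) also gives $\|P_{\mathcal U_k}(z+\lambda G_kz)\|\le C\chi_k\|z\|$, which completes (b).

For $k=0$, part (c) follows from (8). Suppose that it holds for $k$. The subspace $\{x\in\mathcal S_{k+1}:P_{\mathcal K\mathcal S_k}x\in\mathcal K\mathcal S_{k+1}\}$ has codimension at most $b$ in $\mathcal S_{k+1}$. On it, $\|P_{\mathcal K\mathcal S_{k+1}}x\|\ge c_0\|x\|$. Thus at most $b$ principal cosines at step $k+1$ are smaller than $c_0$, and these are pruned. ∎

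### C. Reduction to a Scalar Recursion

We reveal $\Omega$ gradually. Let $\mathcal G_0$ be a $\sigma$-field independent of $\Omega$, and let $\mathcal G_{k+1}$ be generated by $\mathcal G_k$ and $\Omega|_{\mathcal Y_k}$. Call $r$ *non-anticipating* if $(\mathcal S_k,\mathcal K\mathcal S_k)$ is $\mathcal G_k$-measurable for as long as $\mathcal S_k\not\subset\mathcal B$. By induction, every $\mathcal G_0$-measurable $r$ is non-anticipating.

For such $r$, the objects $\mathcal Y_k$, $G_k$ and $\mathcal W_k=\Omega\mathcal B_k$ are $\mathcal G_k$-measurable. Given $\mathcal G_k$, the map $\Omega|_{\mathcal B_k}$ is a uniformly random isometry onto $\mathcal W_k$. In particular, each $\mathcal W_k$ is a uniformly random subspace of $\mathcal B$.

A *tracked family* consists of an index $j$ and a $\mathcal G_j$-measurable subspace $\mathcal Z_j\subset\mathcal H$ of dimension at most $b$. Each $z_j\in\mathcal Z_j$ generates a *tracked sequence*
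$$
w_k=G_kz_k,\qquad z_{k+1}=z_k-(\mathcal K-\lambda)w_k,\qquad k\ge j. \tag{9}
$$
The vectors $z_k$ fill a $\mathcal G_k$-measurable subspace $\mathcal Z_k$ of dimension at most $b$. By Lemma V.1, the residuals $r_k$ satisfy (9).

The next lemma is the main step. Each removal creates $b$ new angles close to $\pi/2$. The algorithm must remove these next, so the error made in one step passes directly to the following one.

**Lemma V.2 (Scalar Recursion).** Let $r$ be non-anticipating, and fix polynomially many tracked families. For every sufficiently small fixed $\tau>0$, the following holds with probability $1-o(1)$. For all $k\le(1-\tau)N$ with $\rho_k\le\tau$:

(a) $\chi_{k+1}\le C\tau$;

(b) $\|G_{k+1}\mathcal Ky\|\ge c\|y\|$ for all $y\in\mathcal Y_k$;

(c) every tracked sequence with $j\le k$ satisfies
$$
\big|\,\|w_{k+1}\|-m_k\|w_k\|\,\big|\le C\tau\|z_k\|,\qquad m_k=\frac{a(k/N)}{|\lambda|}.
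$$

*Proof.* Define the $\mathcal G_k$-measurable map
$$
R_k=P_{\mathcal B_{k+1}}K_0|_{\mathcal W_k}:\mathcal W_k\to\mathcal B_{k+1}.
$$
If $\rho_k\le\tau$, then Lemma V.1(c) and (8) give $\|R_k^\top x\|\ge L^{-1}\|P_{\mathcal K\mathcal B_k}x\|\ge c\|x\|$ on $\mathcal B_{k+1}$. Hence $\|R_k^\dagger\|\le C$ and $\dim\ker R_k=b$.

*Step 1: concentration.* Let $Z$ be a $\mathcal G_k$-measurable symmetric operator on $\mathcal W_k$. We use concentration on the sphere and a $1/4$-net of the unit sphere of $\mathcal Y_k$ [19]. Except with probability $2\cdot9^b\exp(-c\tau^4n_k)$, they give
$$
\big|\langle\Omega y,Z\Omega y\rangle-\operatorname{tr}Z/n_k\big|\le\tau^2\|Z\|\quad\text{for all unit }y\in\mathcal Y_k. \tag{10}
$$
Apply this to $R_k^\dagger(R_k^\dagger)^\top$, to the projection onto $\ker R_k$, and to the projections onto the spaces $R_k^\dagger P_{\mathcal B_{k+1}}\mathcal Z_k$. Since $n_k\ge\tau s$ and $b=o(s)$, all these estimates hold simultaneously with probability $1-o(1)$.

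Now assume $\rho_k\le\tau$. Define
$$
My=(R_k^\dagger)^\top\Omega y\in\mathcal B_{k+1}\quad(y\in\mathcal Y_k),\qquad h_k=\frac{\operatorname{tr}(R_kR_k^\top)^{-1}}{n_k}.
$$
Then $c\le h_k\le C$. The projections used in (10) have rank at most $b=o(n_k)$, and $R_k^\top My=(I-P_{\ker R_k})\Omega y$. Hence, for unit $y\in\mathcal Y_k$, for $v\in\mathcal B_k$ and for $z\in\mathcal Z_k$,
$$
\|My\|^2=h_k+O(\tau),\qquad
\langle My,\mathcal Kv\rangle=\langle y,v\rangle+O(\tau)\|v\|,\qquad
|\langle My,z\rangle|\le C\tau\|z\|. \tag{11}
$$

*Step 2: the next pruned subspace.* The space $\mathcal X=M\mathcal Y_k\subset\mathcal S_{k+1}$ has dimension $b$. Take $v\in\mathcal B_{k+1}$ in (11), so that $\langle y,v\rangle=0$. Together with (8) and $\rho_{k+1}\le C\tau$, this gives
$$
\|P_{\mathcal K\mathcal S_{k+1}}x\|\le C\tau\|x\|\qquad(x\in\mathcal X).
$$
On the other hand, $Q_{k+1}$ preserves both $\mathcal U_{k+1}$ and $\mathcal S_{k+2}$. Lemma V.1(c) therefore yields $\|P_{\mathcal K\mathcal S_{k+1}}x\|\ge c_0\|P_{\mathcal S_{k+2}}x\|$. It follows that $\|P_{\mathcal X}-P_{\mathcal U_{k+1}}\|\le C\tau$, which proves (a).

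Lemma V.1(b) and the first estimate in (11) now give, for every $z\in\mathcal H$,
$$
\|G_{k+1}z\|=\frac{h_k^{-1/2}}{|\lambda|}\max_{y\in\mathcal Y_k,\ \|y\|=1}|\langle My,z\rangle|+O(\tau)\|z\|. \tag{12}
$$
Taking $z\in\mathcal K\mathcal Y_k$ and using (11) proves (b). For a tracked sequence, we have $My\perp w_k$, so (9) and (11) give
$$
\langle My,z_{k+1}\rangle=-\langle y,w_k\rangle+O(\tau)\|z_k\|.
$$
By (12), this proves (c) with $h_k^{-1/2}$ in place of $a(k/N)$.

*Step 3: the multiplier.* Let $\Sigma_k=P_{\mathcal W_k}A_0^\top A_0|_{\mathcal W_k}$. Then
$$
\Sigma_k-R_k^\top R_k=\sum_{i=0}^k(P_{\mathcal Y_i}K_0|_{\mathcal W_k})^\top(P_{\mathcal Y_i}K_0|_{\mathcal W_k})\succeq0.
$$
Each summand has rank at most $b$. Since $K_0\mathcal W_k\subset\mathcal K\mathcal S_i$, part (a) and Lemma V.1(b) bound the norm of the $i$th summand by $C\tau^2$ for $i\ge1$. The trace of the sum is therefore at most $C(b+\tau^2s)$.

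The ordered eigenvalues of $\Sigma_k$ dominate those of $R_k^\top R_k$, and the differences add up to this trace. Apart from the $b$ zero eigenvalues of $R_k^\top R_k$, all these eigenvalues lie in $[c,C]$. Hence
$$
|n_kh_k-\operatorname{tr}\Sigma_k^{-1}|\le C(b+\tau^2s).
$$
Divide by $n_k\ge\tau s$ and apply Lemma A.1. With probability $1-o(1)$, this gives $h_k=a(k/N)^{-2}+O(\tau)$ for all the relevant $k$. ∎

**Lemma V.3 (Growth of Tracked Sequences).** On the event of Lemma V.2, and for large $s$, tracked sequences satisfy the following.

(a) If $j\le k\le N$ and $\rho_i\le\tau$ for all $i<k$, then
$$
\|z_k\|\le\|z_j\|\exp\big(N(J(k/N)+C\sqrt\tau)\big).
$$

(b) Fix $t_0$ with $a(t_0)>|\lambda|$, and let $\tau$ be small enough in terms of $t_0$. Suppose that $t_0N\le i\le k\le(1-\tau)N$, that $\rho_k\le\tau$, and that $\|w_i\|\ge\sqrt\tau\|z_i\|$. Then $\|w_k\|\ge\sqrt\tau\|z_k\|$ and
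$$
\|w_k\|\ge\|w_i\|\exp\big(N(J(k/N)-J(i/N)-C\sqrt\tau)\big).
$$

*Proof.* By (9), $\|z_{i+1}\|\le\|z_i\|+C\|w_i\|$. Put $p_i=\|w_i\|+\sqrt\tau\|z_i\|$. For $i\le(1-\tau)N$, Lemma V.2(c) gives
$$
p_{i+1}\le(\max\{m_i,1\}+C\sqrt\tau)\,p_i.
$$
In each of the remaining steps, of which there are at most $\tau N$, we have $\|z_{i+1}\|\le C\|z_i\|$. Multiplying these bounds and comparing the Riemann sum with (6) proves (a).

For (b), the assumption $\|w_i\|\ge\sqrt\tau\|z_i\|$ implies
$$
\|w_{i+1}\|\ge(m_i-C\sqrt\tau)\|w_i\|,\qquad \sqrt\tau\|z_{i+1}\|\le(1+C\sqrt\tau)\|w_i\|.
$$
Since $m_i\ge a(t_0)/|\lambda|>1$, the assumption holds again at $i+1$ when $\tau$ is small. Iterating proves (b). ∎

If $r$ is $\mathcal G_0$-measurable, we may track $z_k=r_k$. Since $\rho_k\le\|r\|+C\sum_{i<k}\|r_i\|$, part (a) gives
$$
\rho_k\le\|r\|\exp\big(N(J(k/N)+C\sqrt\tau)\big)\quad\text{whenever }\rho_i\le\tau\text{ for all }i<k. \tag{13}
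$$

## VI. Drift Exponent and Precision Threshold

Throughout this section we work in the ensemble of Section V-A. When $J>0$, we write $t_*=\inf\{t:a(t)>|\lambda|\}$. Then $t_*<1$ and $J(t_*)=0$.

### A. The Drift Exponent

**Theorem VI.1 (Drift Exponent).** Let $r=0$, and let $D$ be the drift operator of pruning with batch size $b$, where $N=s/b$ satisfies $N/\log s\to\infty$. Then, in probability,
$$
\frac1N\log\sigma_1(D)\to J,\qquad \frac1N\log\sigma_b(D)\to J.
$$

*Proof.* Here $\rho_k=0$, $\mathcal U_k=\mathcal Y_k$ and $D\phi=0$. Start (9) at $z_0=z\in\mathcal H$. For every $k$,
$$
z-(\mathcal K-\lambda)\sum_iw_i=(z_k+\lambda w_k)-\mathcal Kw_k-(\mathcal K-\lambda)\sum_{i>k}w_i.
$$
By (7) and (1), the right side is orthogonal to $\Theta\mathcal U_k$. Hence $Dz=\sum_kw_k$, and this sum is orthogonal.

For the upper bound, track each vector of an orthonormal basis of $\mathcal H$. Since $\log d=o(N)$, Lemma V.3(a) gives $\|D\|\le\exp(N(J+C\sqrt\tau))$ with probability $1-o(1)$.

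For the lower bound, note that $D(\mathcal K-\lambda)$ is the identity on $\mathcal B$. Thus $\sigma_b(D)\ge1/(L+|\lambda|)$, which settles the case $J=0$.

If $J>0$, take $t_0\in(t_*,1)$ and $j=\lceil t_0N\rceil$, and track $\mathcal Z_j=\mathcal K\mathcal Y_{j-1}$. A vector $z\in\mathcal Z_j$ belongs to $\mathcal K\mathcal S_i$ for all $i<j$, so $G_iz=0$ for these $i$. Starting (9) at index $0$ or at index $j$ therefore gives the same sequence. Lemma V.2(b) gives $\|w_j\|\ge c\|z\|$. Applying Lemma V.3(b) with $k=\lfloor(1-\tau)N\rfloor$, we obtain
$$
\|Dz\|\ge\|w_k\|\ge\|z\|\exp\big(N(J-J(t_0)-C\sqrt\tau)\big)
$$
on the $b$-dimensional space $\mathcal Z_j$. Let $\tau\to0$ and then $t_0\downarrow t_*$. ∎

**Remark VI.2 (The Exponent and the Spurious Spectrum).** Equation (5) says that $a(t)=S_\nu(t-1)^{-1/2}$, where $S_\nu$ is Voiculescu's $S$-transform. Under the hypotheses of the single ring theorem [16], [17], the empirical distribution of the eigenvalues $\mu_j$ of $A=A_0\Omega$ converges to a rotation-invariant law $\pi_\nu$. By [15], this law gives mass $t$ to the disk of radius $a(t)$. In that case
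$$
\frac1s\sum_j\log^+|\mu_j/\lambda|\to J=\int\log|1-z/\lambda|\,d\pi_\nu(z).
$$
The product of the $b$ leading singular values of $D$ is $e^{Js+o(s)}$, so it matches the limiting form of the determinant (2). None of our proofs uses this remark. □

### B. The Precision Threshold

A large derivative does not by itself imply that a finite perturbation destroys the eigenfunction. The next result concerns the algorithm itself, without linearization.

**Theorem VI.3 (Sharp Precision Threshold).** Let $N=s/b$ satisfy $N/\log s\to\infty$, fix $\alpha>0$, and put $\eta=e^{-\alpha N}$. Let $r$ be independent of $\Omega$ and Gaussian on $\mathcal H$, with mean zero and covariance $(\eta^2/d)I$. Prune with batch size $b$ and a fixed tolerance $\epsilon$.

(a) If $\alpha>J$ and $0<\epsilon<\gamma$, then with probability $1-o(1)$ the algorithm returns a line within distance $e^{-(\alpha-J)N/2}$ of $\phi$.

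(b) If $\alpha<J$, there is $\epsilon_0>0$, depending on $\alpha$ and the ensemble, such that for $0<\epsilon<\epsilon_0$ the algorithm returns $\{0\}$ with probability $1-o(1)$.

*Proof.* Let $\mathcal G_0$ be generated by $r$. With probability $1-o(1)$ we have $\|r\|\le2\eta$. By (8) with $k=0$, every unit vector $f\in\mathcal S$ satisfies
$$
\operatorname{dist}(f,\mathcal K\mathcal S)\ge\gamma\|P_{\mathcal B}f\|-C\|r\|. \tag{14}
$$
For $k<N$, the space $\mathcal S_k$ contains a unit vector of $\mathcal B$, so $\delta(\mathcal S_k)\ge\gamma-o(1)$. If $\epsilon<\gamma$, the algorithm therefore returns either $\mathcal S_N$ or $\{0\}$.

For (a), choose $\tau$ with $C\sqrt\tau<(\alpha-J)/4$. Induction on $k$ in (13) gives $\rho_N\le e^{-(\alpha-J)N/2}$. Since $\delta(\mathcal S_N)\le\|r_N\|/|\lambda|\le C\rho_N$, the line $\mathcal S_N$ is accepted.

For (b), we must show that the perturbation excites the growing sequence. Let $C_1$ be a sufficiently large constant of the ensemble, fixed by the estimates in Step 2. Choose first $\beta>0$ small and then $t_0>t_*$ close to $t_*$, so that
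$$
t_0+\beta<1,\qquad C_1\beta<\frac\alpha4,\qquad J(t_0)<\frac\alpha8,\qquad 2J(t_0)<J(t_0+\beta)<\frac{J-\alpha}2. \tag{15}
$$
Then choose $\tau$ small in terms of these numbers. Put $k_0=\lceil t_0N\rceil$ and $k_1=\lceil(t_0+\beta)N\rceil$. By (13),
$$
\rho_{k_0}\le\eta\exp\big(N(J(t_0)+C\sqrt\tau)\big)\le\eta e^{\alpha N/4}. \tag{16}
$$

*Step 1: a part of $r$ that the algorithm has not seen.* Condition on $\Omega$. Since $\mathcal K\mathcal S_k=\mathbb R(\lambda\phi+r-\mathcal Ke_k)+\mathcal K\mathcal B_k$, step $k$ depends on $r$ only through $(I-P_{\mathcal K\mathcal B_k})r$. Reveal $r$ successively on $\mathcal H\ominus\mathcal K\mathcal B_0$, on $\mathcal K\mathcal B_0\ominus\mathcal K\mathcal B_1$, and so on. Each of these subspaces is determined by the components already revealed. Write
$$
r=r^\circ+g,\qquad g=P_{\mathcal K\mathcal B_{k_0}}r.
$$
Given $(\Omega,r^\circ)$, the vector $g$ is then centered Gaussian on $\mathcal K\mathcal B_{k_0}$ with covariance $(\eta^2/d)I$.

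Use the superscript $\circ$ for the run with perturbation $r^\circ$. The two runs have the same pairs $(\mathcal S_k,\mathcal K\mathcal S_k)$ for $k\le k_0$, and $r_{k_0}=r^\circ_{k_0}+g$. Since $r^\circ$ is $\mathcal G_{k_0}$-measurable, it is non-anticipating. Lemmas V.2 and V.3 therefore apply to both runs.

*Step 2: linearization between $k_0$ and $k_1$.* By Lemma V.1(a), (15) and (16), both runs have $\rho_k\le e^{-\alpha N/2}$ for $k\le k_1$. For $k_0\le k\le k_1$, Lemmas V.1(c) and V.2(a) show that the $b$ pruned eigenvalues of $Q_k^\circ$ are at least $1-C\tau^2$, while the others are at most $1-c_0^2$.

The two Koopman maps differ in norm by $\|g\|\le2\eta$. Put $\xi_k=\|P_{\mathcal S_k}-P_{\mathcal S_k^\circ}\|$, and extend $Q_k$ and $Q_k^\circ$ by zero. The Davis–Kahan theorem [20] gives
$$
\xi_{k+1}\le C(\xi_k+\eta),\qquad \xi_{k_0}=0.
$$
The vector $f_k$ is a multiple of $P_{\mathcal S_k}\phi$, we have $\mathcal B_k=\mathcal S_k\ominus\mathbb Rf_k$, and (7) has a bounded inverse. Hence $\|G_k-G_k^\circ\|\le C(\xi_k+\eta)$.

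Define
$$
\Phi=G_{k_1}^\circ\big(I-(\mathcal K-\lambda)G^\circ_{k_1-1}\big)\cdots\big(I-(\mathcal K-\lambda)G^\circ_{k_0}\big).
$$
This operator depends only on $(\Omega,r^\circ)$. The same product for the original run maps $r_{k_0}$ to $G_{k_1}r_{k_1}$. Telescoping the difference of the two products gives
$$
\|G_{k_1}r_{k_1}-\Phi r_{k_0}\|\le e^{C_1\beta N}\eta\,\rho_{k_0}\le\eta e^{-\alpha N/2}. \tag{17}
$$

*Step 3: excitation.* In the run with $r^\circ$, track the family $\mathcal K\mathcal Y_{k_0}\subset\mathcal K\mathcal B_{k_0}$ from index $k_0+1$. The operator $G^\circ_{k_0}$ vanishes on this family. Lemmas V.2(b) and V.3(b) show that $\omega=\|\Phi|_{\mathcal K\mathcal B_{k_0}}\|$ satisfies
$$
\omega\ge\exp\big(N(J(t_0+\beta)-J(t_0)-C\sqrt\tau)\big).
$$
Given $(\Omega,r^\circ)$, one coordinate of $\Phi r_{k_0}=\Phi r^\circ_{k_0}+\Phi g$ is normal with standard deviation $\omega\eta/\sqrt d$. Its modulus exceeds $\omega\eta/d$ except with probability $d^{-1/2}$. Using (17) and $\log d=o(N)$, we obtain, with probability $1-o(1)$,
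$$
\|G_{k_1}r_{k_1}\|\ge\eta\exp\big(N(J(t_0+\beta)-J(t_0)-C\sqrt\tau)\big)\ge\eta. \tag{18}
$$

Suppose that $\|G_kr_k\|<\sqrt\tau\|r_k\|$ for every $k\in[k_0,k_1]$. Then $\|r_k\|$ grows by a factor of at most $1+C\sqrt\tau$ per step. By (16), the left side of (18) is at most $\eta\exp(N(J(t_0)+C\sqrt\tau))$. This contradicts (15) for small $\tau$. Hence $\|G_kr_k\|\ge\sqrt\tau\|r_k\|$ for some $k\in[k_0,k_1]$. By Lemma V.3(b), the same inequality holds at $k_1$.

*Step 4: loss of the eigenfunction.* Let $k_2=\lfloor(1-\tau)N\rfloor$. If $\rho_{k_2}\le\tau$, then Lemma V.3(b) and (18) give
$$
C\tau\ge\|G_{k_2}r_{k_2}\|\ge\exp\big(N(J-\alpha-J(t_0+\beta)-C\sqrt\tau)\big).
$$
By (15), the right side tends to infinity, which is impossible. Therefore $\rho_N\ge\rho_{k_2}>\tau$, and $\operatorname{dist}(\phi,\mathcal S_N)\ge\tau/3$ for large $s$. By (14), $\delta(\mathcal S_N)\ge\gamma\tau/3-o(1)$. The claim follows with $\epsilon_0=\gamma\tau/4$. ∎

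### C. Comparison with MPV and with Time Reversal

The following one-step statement is of the same kind as the information-loss bound in [1]. We include it to complete the comparison.

**Proposition VI.4 (MPV Has Bounded Drift).** Fix $\epsilon\in(0,\gamma)$. There is $\eta_0>0$, independent of $s$ and $\Omega$, with the following property. If $\|r\|\le\eta_0$, then MPV stops after one step and returns a line within $C\|r\|$ of $\phi$.

*Proof.* By (8), one principal sine of $(\mathcal S,\mathcal K\mathcal S)$ is at most $C\|r\|$, and the other $s$ are at least $\gamma-C\|r\|$. For small $\eta_0$, MPV therefore removes exactly $s$ vectors. Lemma V.1 with $b=s$ gives $\rho_1\le C\|r\|$, and hence $\delta(\mathcal S_1)\le C\|r\|\le\epsilon$. ∎

One can also exchange the two data matrices. This amounts to pruning $\mathcal K\mathcal S$ under $\mathcal K^{-1}$, for which $\phi$ has eigenvalue $1/\lambda$.

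**Corollary VI.5 (Time Reversal).** Suppose that $r=0$ and that $K_0$ is $\sigma$ times an isometry, with $\sigma>0$ fixed. The exponent in Theorem VI.1 is zero for the original data if $|\lambda|\ge\sigma\cos\theta_-$. It is zero for the exchanged data if $|\lambda|\le\sigma/\cos\theta_-$. In particular, at least one of the two exponents is zero.

*Proof.* The singular values of $A_0$ are at most $\sigma\cos\theta_-$, and hence so is $a(t)$. This proves the first claim. On $K_0\mathcal B$ we have $\mathcal K^{-1}=K_0^{-1}\Omega'$, where $\Omega'=K_0\Omega^\top K_0^{-1}$ is Haar distributed. The exchanged data therefore form an ensemble of the same type, with $1/\sigma$ and $1/\lambda$ in place of $\sigma$ and $\lambda$. The second claim follows from the first. ∎

### D. An Example

Let $K_0$ be an isometry, and let all principal angles between $\mathcal B$ and $K_0\mathcal B$ equal $\theta$. Then $a(t)=\cos\theta$ and
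$$
J=\log^+(\cos\theta/|\lambda|).
$$
Take $\cos\theta=0.9$ and $\lambda=0.64$. Asymptotically, SPV loses about $0.148$ decimal digits per pruned vector, and batch size $b$ divides the total loss by $b$. MPV loses a bounded number of digits. For $\lambda=0.95$, and for the exchanged data with either eigenvalue, the exponent is zero. The bound of [1] allows at least $0.78$ digits per step in all these cases.

The example also shows that invariance proximity need not decrease along a run. Initially $\delta(\mathcal S)=\sin\theta\approx0.44$. By Lemma V.2(a), for $r=0$ and with high probability, it is close to $1$ from the first step until all but a small fraction of the dictionary has been removed.

## VII. Conclusions

For every tie-free run that ends at an invariant subspace, the spurious EDMD eigenvalues fix a determinant of the first-order drift. In randomly rotated dictionaries, batch size $b=o(s/\log s)$ produces $b$ singular values with the explicit exponent $Js/b$. The same exponent is the threshold for losing the eigenfunction. This proves, in that ensemble, the advantage of batch pruning observed in [1], and it identifies the eigenfunctions for which the drift is subexponential.

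The sharp results rely on rotation invariance, on a well-conditioned operator, and on principal angles bounded away from $0$ and $\pi/2$. We have not proved them for polynomial or radial basis dictionaries, such as those simulated in [1], for which only the results of Section IV are available.

## Appendix

### A. Random Compressions

The following fact is known in free probability. We give a short proof by the leave-one-out method of [21].

**Lemma A.1 (Inverse Trace of a Random Compression).** Let $\mathcal W_k\subset\mathcal B$ be nested subspaces, each uniformly distributed with dimension $n_k=s-kb$. Let $\Sigma_k=P_{\mathcal W_k}A_0^\top A_0|_{\mathcal W_k}$. For every fixed $\tau>0$, in probability,
$$
\max_{k\le(1-\tau)N}\Big|\frac{\operatorname{tr}\Sigma_k^{-1}}{n_k}-a(k/N)^{-2}\Big|\to0.
$$

*Proof.* The eigenvalues $x_i$ of $A_0^\top A_0$ lie in $[c,C]$. By Cauchy interlacing, $\operatorname{tr}\Sigma_k^{-1}$ changes by at most $C$ when one dimension is removed. Since $a$ is continuous, it suffices to treat a single sequence with $k/N\to t\in(0,1)$. Write $n=n_k$.

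In an eigenbasis of $A_0^\top A_0$, represent $\mathcal W_k$ as the range of an $s\times n$ standard Gaussian matrix with rows $g_i^\top$. Put
$$
\Gamma=\sum_ix_ig_ig_i^\top,\qquad \Gamma_i=\Gamma-x_ig_ig_i^\top,\qquad q_i=g_i^\top\Gamma_i^{-1}g_i.
$$
The Sherman–Morrison formula gives
$$
\operatorname{tr}\Sigma_k^{-1}=\sum_ig_i^\top\Gamma^{-1}g_i=\sum_i\frac{q_i}{1+x_iq_i},\qquad n=\sum_i\frac{x_iq_i}{1+x_iq_i}. \tag{19}
$$
The Gaussian bound on smallest singular values [19] shows that, with probability $1-o(1)$, all $\Gamma_i\succeq c_tsI$ for a constant $c_t>0$. The Hanson–Wright inequality [19] and interlacing then give $\max_i|q_i-q|\to0$ in probability. Here $q=\operatorname{tr}\Gamma^{-1}$, which is bounded on this event.

By the second identity in (19), $q$ converges in probability to the unique solution $q_*$ of
$$
\int\frac{xq_*}{1+xq_*}\,d\nu(x)=1-t.
$$
Comparison with (5) gives $q_*=(1-t)/(t\,a(t)^2)$. The two identities in (19) together give $\operatorname{tr}\Sigma_k^{-1}=q(s-n)+o(s)$. Dividing by $n$ yields the limit $q_*t/(1-t)=a(t)^{-2}$. ∎
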